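# An approximation scheme for the critical-path regret bound in robust project scheduling

Claude

*Autonomous unpublished manuscript*

This paper studies earliest-start policies for resource-constrained projects in which each activity duration varies between known limits, independently of the others. Because the maximum regret of such a policy is intractable, Artigues, Leus and Talla Nobibon proposed an upper bound, namely the worst-case excess of the makespan over the critical-path length, and left its complexity open. We show that the bound is strongly NP-hard to compute but has an approximation scheme on arbitrary networks. For every fixed ε > 0, it can be evaluated in deterministic polynomial time to within a factor 1 + ε plus ε times the critical-path length under maximum durations. A mixed-integer program of polynomial size yields a policy that minimizes the bound to the same accuracy. The degree of these polynomials grows quickly as ε decreases. Under standard complexity assumptions, evaluation needs both the additive term and a degree that depends on ε. Under such assumptions, and for small ε and arbitrarily many resource types, no such program exists for the maximum regret itself.

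**Keywords:** project scheduling, RCPSP, minimax regret, approximation scheme, computational complexity.

## 1 Introduction

Resources are often committed to the activities of a project before the activity durations are known. A standard way to record such a commitment is to add precedence constraints until no resource conflict can arise, and then to start every activity as early as possible. The result is an *earliest-start policy* (ES-policy) [14]. If only a range is known for each duration, a manager will want to know how much time the added constraints can cost.

Artigues, Leus and Talla Nobibon [2] measure this cost by the maximum regret, which compares the policy with an optimal schedule in every scenario. Evaluating it involves the resource-constrained project scheduling problem (RCPSP), and their formulation for minimizing it has exponential size. They conclude by asking for an objective that can be evaluated in polynomial time, so that the choice of a policy becomes a problem in NP. Their candidate replaces the optimal makespan by the critical-path length. We call it the *critical-path regret bound*. Its complexity is left open in [2].

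The bound is the maximum of a difference of two longest-path functions. An adversary picks a path of the extended network and delays its activities, while trying to keep all paths of the original network short. A choice made early on the path can interact with any later choice, so a direct dynamic program has to remember the whole path. We prove that O(log n) bits of memory suffice at any fixed accuracy, where n is the number of activities.

This article makes three contributions: (1) we give a polynomial-time approximation scheme for the bound, with an additive error proportional to the critical-path length and with no restriction on the network or the resources; (2) we derive, for every fixed accuracy, a mixed-integer linear program (MILP) of polynomial size for minimizing the bound; and (3) we show that the exact bound is hard to evaluate and $\Sigma_2^p$-hard to minimize, and that the true minimax regret is $\Sigma_2^p$-hard even to approximate when the number of resource types is unrestricted. The objective proposed in [2] thus has the desired property at every fixed accuracy, although it lacks it in exact form unless P = NP.

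Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 treat two complementary special cases, which are combined in Section 6. The hardness results are in Section 7, and Section 8 concludes.

## 2 Regret, criticality and longest chains

Most of the theory of interval minimax regret concerns linear objectives. In that setting the worst scenario for a solution can be written down directly, and the midpoint scenario gives a 2-approximation [16]; see [17] for recent lower bounds. Exact optimization is $\Sigma_2^p$-complete for the knapsack problem [6] and for many other NP-hard problems [12, 13]. The makespan of an ES-policy is not linear, and finding a worst scenario is the main difficulty.

Later work on the robust RCPSP minimizes the worst-case makespan under budgeted uncertainty [4], for which Bold and Goerigk [3] give a compact MILP. That objective involves a single longest-path function. Closer to our problem is criticality analysis with interval durations [10]. Chanas and Zieliński [5] prove that it is strongly NP-hard to decide whether an activity can be critical, and Theorem 3(a) below is a close relative of their result. We know of no earlier approximation scheme for the bound.

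Our method is related to the estimation of longest chains in a data stream. Saks and Seshadhri [21] obtain a small additive error in any partial order, with randomization and polylogarithmic memory. Naumovitz and Saks [20] give a deterministic algorithm for sequences of numbers. These results do not suffice here. We optimize over exponentially many streams, so the estimate must be safe on all of them. Polylogarithmic memory gives only a quasi-polynomial bound on the number of states. Moreover, our chains may use activities that do not occur in the stream.

Several ingredients are borrowed. Proving comparability through a common intermediate element goes back to Ergün et al. [7]. Long chains are removed along a dyadic decomposition by Levey and Rothvoss [19]. Remembering the distant past more coarsely is an idea from [11, 21]. Portals are due to Arora [1], and telescoping logarithms of set sizes under a random order is familiar from [8].

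## 3 Definitions and problem statement

### 3.1 Projects and policies

We follow the model of [2]. A project has activities $V=\{0,\dots,n+1\}$ and a strict partial order $E$, whose least and greatest elements $0$ and $n+1$ have zero duration. The duration of activity $i$ lies in a finite set or an interval with nonnegative rational extremes $p_i^{\min}$ and $p_i^{\max}$. Any combination $\mathbf p$ of durations is a *scenario*. Each activity requires a fixed amount of each renewable resource type, not exceeding its availability.

A *selection* is a set $X$ of activity pairs such that $E\cup X$ is acyclic. We write $<_X$ for the transitive closure of $E\cup X$. The makespan $s_{n+1}(X,\mathbf p)$ is the largest total duration of a chain of $<_X$. In particular, $s_{n+1}(\emptyset,\mathbf p)$ is the critical-path length.

The selection is *sufficient*, and defines an ES-policy, if no antichain of $<_X$ requires more of a resource than is available. Equivalently, every resource type has a *resource flow* on the pairs of $<_X$ [2, Section 3.2]. This is a flow from $0$ to $n+1$ whose value is the availability and which carries through each non-dummy activity exactly its requirement.

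Let $s^*_{n+1}(\mathbf p)$ be the least makespan of a sufficient selection under $\mathbf p$. The maximum regret of $X$ is
$$\rho^{\max}(X)=\max_{\mathbf p}\{s_{n+1}(X,\mathbf p)-s^*_{n+1}(\mathbf p)\},$$
and $\rho^*$ is its minimum over the sufficient selections.

### 3.2 Problem statement

The critical-path regret bound is
$$\Delta(X)=\max_{\mathbf p}\{s_{n+1}(X,\mathbf p)-s_{n+1}(\emptyset,\mathbf p)\}\ \ge\ \rho^{\max}(X).$$
The inequality can be strict, because $\Delta$ also counts delays that no policy can avoid. Put $L=s_{n+1}(\emptyset,\mathbf p^{\max})$.

**Theorem 1.** *Fix a rational $\varepsilon\in(0,1]$. There is a function $\Delta_\varepsilon$, defined for all projects and selections, that satisfies*
$$\Delta(X)\le\Delta_\varepsilon(X)\le(1+\varepsilon)\Delta(X)+\varepsilon L$$
*and has the following properties.*

*(a) A deterministic polynomial-time algorithm computes $\Delta_\varepsilon(X)$ and a scenario $\mathbf p$ such that*
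$$\Delta_\varepsilon(X)\le(1+\varepsilon)\big(s_{n+1}(X,\mathbf p)-s_{n+1}(\emptyset,\mathbf p)\big)+\varepsilon L.$$

*(b) A MILP with $O(n^2)$ binary variables that minimizes $\Delta_\varepsilon$ over the sufficient selections can be constructed in polynomial time.*

### 3.3 Chain scenarios and unit pieces

For $Q\subseteq V$, let $\mathbf p^Q$ take the maximum durations on $Q$ and the minimum durations elsewhere. Put $\operatorname{val}(Q)=\sum_{i\in Q}p_i^{\max}-s_{n+1}(\emptyset,\mathbf p^Q)$. The next lemma parallels the extreme-scenario theorem of [2].

**Lemma 1.** *$\Delta(X)$ is the maximum of $\operatorname{val}(Q)$ over the maximal chains $Q$ of $<_X$.*

**Proof:** We have $\Delta(X)=\max_Q\max_{\mathbf p}\min_{Q'}\big(\sum_{i\in Q}p_i-\sum_{i\in Q'}p_i\big)$, where $Q'$ ranges over the chains of $E$. For fixed $Q$, the scenario $\mathbf p^Q$ maximizes the difference for every $Q'$. □

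The case $L=0$ is trivial, so let $L>0$. Set $\xi=\varepsilon/7$ and $\mu=\xi L/n$. Replace activity $i$ by a chain of $\lfloor p_i^{\max}/\mu\rfloor$ *pieces*, of which the first $\lfloor p_i^{\min}/\mu\rfloor$ are *mandatory*. Let $\Omega$ be the set of pieces and $\Omega_0$ the set of mandatory pieces. Then $|\Omega|\le n^2/\xi$. The orders $E$ and $<_X$ induce orders $\prec$ and $\prec_X$ on $\Omega$. Unless stated otherwise, chains of pieces refer to $\prec$.

For $C\subseteq\Omega$, let $h(C)$ be the largest size of a chain in $C$, and let $H(C)=h(\Omega_0\cup C)$. Note that $\mu H(C)\le L$. Rounding shortens any path by at most $\xi L$. Hence, if $C$ is the set of all pieces of $Q$,
$$\big|\mu(|C|-H(C))-\operatorname{val}(Q)\big|\le\xi L. \tag{1}$$
Adding a piece to $C$ never decreases $|C|-H(C)$. Our task is therefore to maximize $|C|-H(C)$ over the chains of $\prec_X$.

### 3.4 Lists and automata

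A *list* is a sequence of distinct elements of $\Omega$ in which no element is $\prec$ an earlier one. We identify a list with its set of elements. An *automaton* is a nondeterministic finite automaton with alphabet $\Omega$, given explicitly, with a rational value attached to each state. The value of a run is that of its last state. Theorem 1 will follow from a result about arbitrary partial orders.

**Theorem 2.** *Fix $\xi>0$. Given a finite partial order $(\Omega,\prec)$ and $\Omega_0\subseteq\Omega$, one can construct in polynomial time an automaton such that, on every list $C$, every run has value at least $H(C)$ and some run has value at most $(1+\xi)H(C)+\xi|C|$.*

All logarithms below are binary.

## 4 Lists without long chains

### 4.1 Tests

A *test* on a list $R$ is a pair $(F,I)$. Here $I$ is an interval of the list, and $F$ is either $\{v:z\preceq v\}$ or $\{v:v\not\preceq z\}$ for some $z\in\Omega$. A set $D\subseteq R$ *passes* the test if no element of $D\cap I\cap F$ is listed before an element of $(D\cap I)\setminus F$. Since $F$ is closed upwards, every chain passes every test. Subsets of passing sets also pass.

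A family of tests has *depth* at most $k$ if each element of the list lies in at most $k$ of its intervals. A test on a sublist extends to $R$ by keeping the two end elements of its interval. This does not increase the depth, because every extended interval through a new element also contains the nearest earlier element of the sublist.

**Lemma 2.** *For every $\theta>0$ there are constants $k$ and $K\ge1$ with the following property. Every list $R$ has a family of tests of depth at most $k$ such that each $D\subseteq R$ that passes all of them satisfies*
$$|D|\le\theta|R|+K\,h(R).$$

The idea is to find tests that force a passing set to miss a fixed fraction of the list. What remains lies in a few sets that again have no long chains, and we recurse on those.

**Proof:** The statement holds for $\theta=1$ with no tests. Suppose that it holds for some $\theta\le1$ with constants $k,K$. We prove it for $\frac{127}{128}\theta+41\eta$, where $\eta\le1/8$ is any power of two. Taking $\eta$ small and iterating then gives the lemma.

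Put $\alpha=\eta/K$, $\gamma=\eta^2\alpha$ and $N=|R|$. Until the last step, assume that $N$ is a power of two, and identify $R$ with the positions $0,\dots,N-1$. We may assume $h(R)\le\alpha N$, since otherwise $|D|\le h(R)/\alpha$ holds without any test.

*Step 1 (strands).* Process the dyadic intervals $J$ of $R$ from long to short. As long as the remaining elements of $J$ contain a chain of size at least $\alpha|J|$, remove such a chain. Call it a *strand at* $J$, and call $J$ *active*. Every element $a$ is eventually removed, at an interval $J(a)$. Put $\sigma(a)=|J(a)|$ and $R_J=\{a:J(a)\subseteq J\}$. The stopping rule at the parent of $J$, or the assumption on $h(R)$ if $J=R$, gives
$$h(R_J)\le2\alpha|J|. \tag{2}$$
Strands are disjoint, so every interval $W$ of integers satisfies
$$\sum_{J\subseteq W,\ J\text{ active}}|J|\le|W|/\alpha. \tag{3}$$

*Step 2 (conflicts).* Let $z\in R$ and let $s$ be a power of two with $1\le s<N$. The *forward conflict* of $z$ at *scale* $s$ has the *window* $[z,z+2s)$ and the two *sides*
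$$A(z,s)=\{v\in R\cap[z,z+s):z\preceq v\},\qquad B(z,s)=\{v\in R\cap[z+s,z+2s):z\not\preceq v\}.$$
Its test uses $F=\{v:z\preceq v\}$ on the part of $R$ in the window. *Backward conflicts* are obtained by reversing both the list and the order, and their tests use $F=\{v:v\not\preceq z\}$. A set that passes the test of a conflict cannot meet both sides.

A side is *heavy* if it has at least $s/8$ elements. A conflict *covers* $a$ if $\sigma(a)\le s$, the element $a$ lies on one side, and the other side is heavy. As long as some conflict covers at least $\gamma s$ elements that are not yet covered, select it. The scales of the selected conflicts sum to at most $N/\gamma$. The set $U$ of elements left uncovered has the following property.

> (∗) If one side of a conflict at scale $s$ is heavy, the other side contains fewer than $\gamma s$ elements of $U$ with $\sigma\le s$.

*Step 3 (few elements are uncovered).* We claim that
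$$|U|\le35\eta N+\frac{11}{\eta\alpha}h(R). \tag{4}$$
Call $z\in U$ *exceptional* if one of the following two conditions, or its mirror image, holds.

1. Fewer than $\eta\alpha\sigma(z)$ elements of $U$ in the strand of $z$ have position at least $z$.
2. For some power of two $s$ with $\sigma(z)/\eta\le s<N$, the interval $[z,z+s)$ contains fewer than $4\eta s$ elements of $U$ with $\sigma\le\eta s$.

Condition 1 holds for at most a fraction $\eta$ of each strand.

For condition 2, repeatedly take the leftmost unmarked $z$ that satisfies it, together with a corresponding $s$. Mark the elements counted in the condition, which include $z$. The next pair $(z',s')$ has either $z'\ge z+s$, or $\sigma(z')>\eta s$ and hence $s'\ge2s$. Cut the sequence of pairs into groups wherever $z'\ge z+s$. The last intervals of the groups are disjoint and lie in $[0,2N)$. Within a group, the scales sum to at most twice the last one. All scales therefore sum to at most $4N$, and at most $16\eta N$ elements are marked.

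With the mirror images, at most $34\eta N$ elements are exceptional. Let $U^*$ be the rest of $U$, and let $z\in U^*$. We show by induction on $s$ that $B(z,s)$ is not heavy for $\sigma(z)\le s<N$. By (∗), it suffices to find $\gamma s$ elements of $U$ with $\sigma\le s$ in $A(z,s)$.

If $s<\sigma(z)/\eta$, the strand of $z$ supplies at least $\eta\alpha\sigma(z)\ge\gamma s$ such elements.

Now let $s\ge\sigma(z)/\eta$, and consider a scale $s'$ with $2\eta s\le s'<s$. Then $s'\ge2\sigma(z)$. If $B(z,s')$ is nonempty, then $[z,z+s')\subseteq R$, and the induction hypothesis gives
$$|A(z,s')|\ge s'-\sigma(z)-s'/8\ge s'/8.$$
By (∗), $B(z,s')$ thus has fewer than $\gamma s'$ elements of $U$ with $\sigma\le s'$. The interval $[z,z+s)$ contains at least $4\eta s$ elements of $U$ with $\sigma\le\eta s$. At most $2\eta s$ of them lie in $[z,z+2\eta s)$, and at most $\gamma s\le\eta s$ lie in these sets $B(z,s')$. The others, at least $\eta s\ge\gamma s$ in number, lie in $A(z,s)$. This completes the induction. The same statement holds for backward conflicts.

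Let $z<z'$ be in $U^*$, at distance $t\ge4\max\{\sigma(z),\sigma(z')\}$. Of the $t-1$ elements between them, at most $\sigma(z)-1+t/4$ are not above $z$, and at most $\sigma(z')-1+t/4$ are not below $z'$. Some element is therefore above $z$ and below $z'$, so $z\prec z'$.

Call a strand at $J$ *rich* if it has at least $\eta\alpha|J|$ elements of $U^*$. The other strands contain at most $\eta N$ elements of $U^*$ in total. Repeatedly pick a remaining rich strand whose interval $J$ is longest, and discard all remaining rich strands whose interval is at distance less than $4|J|$ from $J$. Each round discards at most $11|J|$ elements. By the previous paragraph, the elements of $U^*$ in the picked strands form a single chain. Hence $\eta\alpha\sum|J|\le h(R)$, where the sum is over the picked strands. This proves (4).

*Step 4 (the family).* Take the tests of all selected conflicts. Add the tests provided by the hypothesis on $\theta$ for each of the following sublists:

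- $R_J$, for every active $J$;
- $R_J\setminus M$, for every active $J$ and every side $M$ of a selected conflict whose window meets $J$ and whose scale is at least $\eta|J|$.

The tests for one such sublist have total length at most $k|J|$ in $R$. For a conflict at scale $s$, the intervals $J$ in the second item lie in an interval of length $4s/\eta$. By (3), the total length of all tests is at most $\kappa N$, where
$$\kappa=\frac2\gamma+\frac k\alpha+\frac{8k}{\eta\alpha\gamma}.$$

Let $D\subseteq R\setminus U$ be nonempty and pass all these tests. Let $J_1,\dots,J_m$ be the maximal intervals among the $J(a)$ with $a\in D$. They are disjoint, they cover $D$, and $D\cap J_i\subseteq R_{J_i}$. Put $\lambda=\sum_i|J_i|$.

Choose $a_i\in D$ with $J(a_i)=J_i$, and a selected conflict that covers $a_i$. Its scale is at least $|J_i|$, and its side opposite to $a_i$ is heavy and disjoint from $D$. Go through these $m$ conflicts by decreasing scale. Keep a conflict, together with that heavy side, if its window is disjoint from the windows kept so far.

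Every $J_i$ lies within distance $3s$ of a kept window of some scale $s$, so the kept scales sum to at least $\lambda/8$. The kept sides therefore contain at least $\lambda/64$ elements. At least $\lambda/64-(N-\lambda)$ of these lie in $\bigcup_iJ_i$.

None of the $m$ windows is contained in $J_i$: the $i$-th is too long, and every other one contains some $a_j\notin J_i$. Thus $J_i$ meets at most two kept windows. Let $M_i$ be a kept side with the most elements in $J_i$. Put $Y_i=R_{J_i}\setminus M_i$ if $|M_i\cap J_i|\ge\eta|J_i|$, and $Y_i=R_{J_i}$ otherwise. A side has no more elements than its scale, so $Y_i$ is one of the sublists above. It contains $D\cap J_i$, and
$$\sum_i|Y_i|\le\lambda-\frac12\Big(\frac{\lambda}{64}-N+\lambda\Big)+\eta N\le\Big(\frac{127}{128}+\eta\Big)N.$$
By the hypothesis on $\theta$ and (2),
$$|D|\le\sum_i\big(\theta|Y_i|+2K\alpha|J_i|\big)\le\Big(\frac{127}{128}\theta+3\eta\Big)N. \tag{5}$$

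*Step 5 (depth, and general $N$).* Let $Z$ be the set of elements that lie in more than $\kappa/\eta$ test intervals. Then $|Z|\le\eta N$. Shrink each interval to the span of its elements outside $Z$, and delete it if there are none. The new family has depth at most $\kappa/\eta$. If $D\subseteq R$ passes it, then $D\setminus Z$ passes the old family. By (4) and (5),
$$|D|\le\Big(\frac{127}{128}\theta+39\eta\Big)N+\frac{11}{\eta\alpha}h(R).$$

For general $N$, cut $R$ into consecutive parts whose sizes are distinct powers of two. The parts of size below $\eta N$ have fewer than $2\eta N$ elements together. Apply the construction to each of the other parts, of which there are at most $1+\log(1/\eta)$. □

### 4.2 An automaton for tests

**Lemma 3.** *Fix $\theta>0$ and let $K$ be as in Lemma 2. One can construct in polynomial time an automaton such that, on every list $R$, every run has value at least $h(R)$ and some run has value at most $\theta|R|+K\,h(R)$.*

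**Proof:** The automaton has $k$ slots, each of which is empty or holds the set $F$ of a test. Before each symbol it may empty and fill slots at will. Its runs thus correspond to the families of depth at most $k$.

Let $D$ be a set of elements already read that passes all tests so far. Its *type* is the set of occupied slots for which $D$ has an element of $F$ read since the slot was filled. For each type, the state stores the largest size of such a set, or $-\infty$ if there is none. When a slot is emptied, it is deleted from all types and maxima are taken. A new element $b$ can be omitted. It can be added if and only if $b\in F$ for all slots in the type, and the new type then consists of the occupied slots with $b\in F$.

The value of a state is its largest stored size. There are at most $(2|\Omega|+1)^k(|\Omega|+2)^{2^k}$ states. The lower bound holds because chains pass all tests, and the upper bound is Lemma 2. □

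## 5 Lists made up of few chains

**Lemma 4.** *Fix $\xi>0$ and an integer $k\ge1$. One can construct in polynomial time an automaton such that every run on a list $S$ has value at least $H(S)$. If $S$ is a union of $k$ chains, some run has value at most $(1+\xi)H(S)$.*

We summarize the past of each chain by $O(\log|\Omega|)$ elements of $\Omega$. Naming them separately would take $O(\log^2|\Omega|)$ bits. We choose them so that, at almost all times, they can be named jointly with $O(\log|\Omega|)$ bits.

**Proof:** Add a least element $\bot$ and a greatest element $\top$ to $\Omega$, and put $\nu=|\Omega|+2$. Let
$$g(a,b)=1+h(\{v\in\Omega_0:a\prec v\prec b\})$$
if $a\prec b$, and $g(a,b)=-\infty$ otherwise. Then $H(S)+1$ is the largest sum of $g$ along a chain from $\bot$ to $\top$ whose inner elements are in $S$.

Put $q=\lceil2k/\xi\rceil$ and $\beta=5(q+1)$. For an element $w$ and a number $y$, let $\langle w,y\rangle$ denote the function $v\mapsto y+q\,g(w,v)$. Pointwise,
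$$\langle w,y\rangle\ge\langle w',y'\rangle\qquad\text{if }w\preceq w'\text{ and }y\ge y'. \tag{6}$$

*Step 1 (the automaton).* A state is a pair $(f,c)$. Here $0\le c\le\nu$, and $f$ belongs to a family $\mathcal F$ of functions that is specified in Step 5. The initial state is $(f_0,0)$ with $f_0=\langle\bot,0\rangle$. On reading $a$, the automaton either *skips* it and increments $c$, or replaces $f$ by any $f'\in\mathcal F$ with
$$f'\ge\max\{f,\langle a,f(a)\rangle\}. \tag{7}$$
The value of $(f,c)$ is $f(\top)/q-1+c$.

Let $S'$ be the set of elements that are not skipped. Induction along a chain shows that the final function satisfies $f(\top)\ge q(H(S')+1)$. Since $H(S)\le H(S')+c$, every run has value at least $H(S)$, whatever $\mathcal F$ is.

*Step 2 (a schedule with slack).* The empty list has value exactly $H(\emptyset)$. So let $S$ be nonempty and partitioned into at most $k$ nonempty chains $S_i$, and write $H=H(S)$. Regard $\bot$ as listed first and $\top$ as listed last.

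For $a\in S$, let $T(a)$ be the largest size of a chain of $\Omega_0\cup S$ that ends in $a$. Put $T(\bot)=0$ and $T(\top)=H+1$. Then $T(b)\ge T(a)+g(a,b)$. Let $x(a)$ be the sum over $i$ of the largest value of $T$ among the elements of $S_i\cup\{\bot\}$ listed no later than $a$. Define
$$\tau=qT+x.$$
This function is integral and increases strictly along each chain. It is at most $(q+k)H$ on $S$, and $\tau(\top)/q-1\le(1+\xi/2)H$.

Let $a'\preceq a$ be in $S_i\cup\{\bot\}$. Then $x(a)-x(a')\ge T(a)-T(a')$, so $x(a)-x(a')\ge(\tau(a)-\tau(a'))/(q+1)$. Since $x$ is nondecreasing along the list, every $b$ listed after $a$ satisfies
$$\tau(b)\ge\tau(a')+q\,g(a',b)+\frac{\tau(a)-\tau(a')}{q+1}. \tag{8}$$

*Step 3 (summaries).* Fix a chain $S_i$, and let $M$ be its largest $\tau$-value. For an integer $y\le M$, let $e(y)$ be the first element of $S_i\cup\{\bot\}$ with $\tau\ge y$. Thus $e(y)=\bot$ for $y\le0$. For elements $a,b$, write $[a,b]=\{v:a\preceq v\preceq b\}$. This interval is taken in the whole partial order and can contain elements outside $S$.

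Fix a total *priority order* on all $\nu$ elements, to be chosen in Step 4. A *block* is a set of integers $I=\{ms,\dots,(m+1)s-1\}$, where $s=2^j$ and $m,j\ge0$. When $(m-2)s\le M$, its *cell* is
$$[\,e((m-4)s),\ e((m-2)s)\,],$$
and its *portal* $w(I)$ is the first element of the cell in the priority order. At time $t\in\{1,\dots,M\}$, the *lag* of $I$ is $\lfloor t/s\rfloor-m$. The block is *live* if its lag lies between $\beta$ and $2\beta$, inclusive. The *summary* $f_t$ is the pointwise maximum of the functions
$$\langle e(y),y\rangle\quad(y\ge0,\ t-\beta<y\le t)\qquad\text{and}\qquad\langle w(I),\max I\rangle\quad(I\text{ live at time }t).$$
Summaries have two properties.

(i) *If $t\le t'\le M$, then $f_t\le f_{t'}$.* Suppose that a term $\langle e(y),y\rangle$ is no longer present at time $t'$. By (6), it is dominated by the term of the block $\{y\}$, whose lag is then at least $\beta$. Next, let $I$ be a block of length $s$ whose lag exceeds $2\beta$. Its dyadic parent $I'$ has a smaller lag that is still at least $\beta$. The cell of $I'$ ends at $e(\min I'-4s)$ and that of $I$ starts at $e(\min I-4s)$, so $w(I')\preceq w(I)$. By (6), the term of $I'$ dominates that of $I$. Passing to parents repeatedly leads to a live block.

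(ii) *If $a\in S_i$ and $t=\tau(a)$, then $f_t\ge\langle a,\tau(a)\rangle$, and $f_t(b)\le\tau(b)$ for every $b$ listed after $a$.* The first statement holds because $e(t)=a$. For a term $\langle e(y),y\rangle$, the second follows from (8) with $a'=e(y)$. For a live block, take $a'=e((m-4)s)\preceq w(I)$. We have $\tau(a')\ge(m-4)s$ and $t\ge(m+\beta)s$. The left side below increases with $\tau(a')$, so
$$\tau(a')+\frac{t-\tau(a')}{q+1}\ge(m-4)s+\frac{\beta s}{q+1}>\max I.$$
Now (6) and (8) give the claim.

*Step 4 (most summaries have short descriptions).* Fix $t$ and $s=2^j$. Let $r_j$ be the portal of the block of length $2s$ and lag $2\beta$, or $\bot$ if there is no such block. In both cases,
$$e(t-(4\beta+10)s)\preceq r_j\preceq e(t-(4\beta+4)s).$$
The cell of every live block of length $s$ is therefore contained in $[r_j,e(t)]$. Describe the portal of such a block by its *rank* in $[r_j,e(t)]$ under the priority order. The priority order, the time $t$, the at most $\beta$ elements $e(y)$ in the summary and these ranks determine $f_t$. Indeed, the portals can be recovered from the longest blocks downwards, without knowledge of $S$.

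To choose the priority order, number the elements $0,\dots,\nu-1$ and take a prime $P$ between $\nu$ and $2\nu$. Sort the elements $v$ by the key $(c_1v+c_2)\bmod P$, breaking ties by number. If $c_1,c_2$ are independent uniform residues, the keys are uniform and pairwise independent.

Consider fixed sets $\emptyset\ne A\subseteq Z$ and a number $y\ge1$. Call a key small if it is below $\lceil yP/|A|\rceil$. By Chebyshev's inequality, $A$ has no small key with probability at most $1/y$. By Markov's inequality, $Z$ has more than $2y^2|Z|/|A|$ elements with small keys with probability at most $1/y$. The rank in $Z$ of the first element of $A$ thus exceeds $2y^2|Z|/|A|$ with probability at most $2/y$. Consequently,
$$\mathbb E[\log\text{rank}]\le\log|Z|-\log|A|+O(1). \tag{9}$$

For integers $t\le M$, put $\lambda_j(t)=\log\big|[e(t-2^j),e(t)]\big|$. This number lies between $0$ and $\log\nu$. Let $j_0=\lceil\log(4\beta+10)\rceil$. The set $[r_j,e(t)]$ is contained in $[e(t-2^{j+j_0}),e(t)]$, which does not depend on the priority order. The cell of a block of length $s=2^j$ and lag $\ell$ contains $[e(t-(\ell+4)s),e(t-(\ell+3)s)]$. By (9), the expected logarithm of the rank of its portal is at most
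$$\lambda_{j+j_0}(t)-\lambda_j\big(t-(\ell+3)2^j\big)+O(1).$$
For $\beta\le\ell\le2\beta$, this expression is nonnegative whether or not the block exists.

Sum it over $1\le t\le M$, $0\le j\le\log M$ and $\beta\le\ell\le2\beta$. Put $\Lambda_j=\sum_{t=1}^M\lambda_j(t)\le M\log\nu$. Shifting $t$ by $y$ lowers this sum by at most $y\log\nu$. The total is therefore at most
$$(\beta+1)\sum_{0\le j\le\log M}\Big(\Lambda_{j+j_0}-\Lambda_j+(2\beta+3)2^j\log\nu+O(M)\Big)=O(M\log\nu).$$
Here the differences telescope, and $M\le(q+k)H\le(q+k)\nu$.

Now add over the chains. There is a constant $c^*$, depending only on $k$ and $\xi$, and a choice of $(c_1,c_2)$ for which the logarithms of all ranks, over all chains and times, sum to at most $c^*H\log\nu$. Fix this choice. Call $a\in S_i$ *expensive* if the ranks in the summary of $S_i$ at time $\tau(a)$ have product greater than $\nu^{2c^*/\xi}$. At most $\xi H/2$ elements are expensive.

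*Step 5 (the family and the run).* A *description* consists of a pair $(c_1,c_2)$, a time $t\le(q+k)\nu$, at most $\beta$ elements, and one positive integer for each block that is live at time $t$. The product of these integers must be at most $\nu^{2c^*/\xi}$. There are $O(\log\nu)$ live blocks, and a positive integer $r$ has a prefix code of length at most $2\log r+1$. A description thus takes $O(\log\nu)$ bits.

Decode all descriptions as in Step 4, ignoring those in which a rank is out of range. Let $\mathcal F$ consist of all pointwise maxima of $f_0$ and at most $k$ decoded functions. This family does not depend on $S$ and is computable in polynomial time.

Consider the run that skips exactly the expensive elements. It keeps $f$ equal to the maximum of $f_0$ and the summaries of the chains at their latest non-skipped elements. We have $f_0\le\tau$ on $S\cup\{\top\}$. Together with (ii), this gives $f(b)\le\tau(b)$ whenever an element $b$ arrives. Properties (i) and (ii) then give (7). At the end $f(\top)\le\tau(\top)$, so the value is at most $(1+\xi/2)H+\xi H/2$. □

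## 6 Evaluation and minimization of the bound

**Proof of Theorem 2:** Take the automaton of Lemma 3 with $\theta=\xi/2$, and that of Lemma 4 with $k=\lceil2K/\xi\rceil$. Run them together, handing each symbol nondeterministically to one of the two, and add their values. A run splits $C$ into a list $R$ for the first automaton and a list $S$ for the second. Its value is at least $h(R)+H(S)\ge H(C)$.

For the upper bound, remove a longest chain from $C$, and repeat this until $k$ chains have been removed or nothing is left. Let $S$ be the removed part and $R$ the rest. Then $h(R)\le|C|/k$, so some run has value at most
$$(1+\xi)H(S)+\tfrac12\xi|C|+K|C|/k\le(1+\xi)H(C)+\xi|C|.\qquad\square$$

**Proof of Theorem 1:** Apply Theorem 2 to the pieces of Section 3.3. Form a digraph with a start node for the initial state, and with a node for each triple consisting of a state, the last piece read and the number of pieces read (at most $|\Omega|$). Its arcs are the transitions of the automaton. The *score* of a node is the number of pieces read minus the value of the state. This digraph has polynomial size and does not depend on $X$.

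Arcs that leave the start node are always *available*. An arc that reads $b$ after $a$ is available if $a\prec_Xb$. Available paths from the start node are exactly the runs on chains of $\prec_X$ in increasing order, and these sequences are lists.

Let $D'$ be the largest score of a reachable node, and let $D$ be the maximum of $|C|-H(C)$ over the chains of $\prec_X$. Theorem 2 and $\mu H(C)\le L$ give
$$\mu D'\ge(1-\xi)\mu D-2\xi L.$$
Define
$$\Delta_\varepsilon(X)=\frac{\mu D'+2\xi L}{1-\xi}+\xi L. \tag{10}$$
Then $\Delta_\varepsilon(X)\ge\mu D+\xi L\ge\Delta(X)$, by (1) and Lemma 1.

A graph search finds $D'$ and a chain $C$ that is read on the way to a best node. Theorem 2 gives $|C|-H(C)\ge D'$. Extend the activities of $C$ to a maximal chain $Q$ of $<_X$, and put $d=s_{n+1}(X,\mathbf p^Q)-s_{n+1}(\emptyset,\mathbf p^Q)$. By (1) and the monotonicity of $|C|-H(C)$, we have $d\ge\operatorname{val}(Q)\ge\mu D'-\xi L$. Hence
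$$\Delta_\varepsilon(X)\le\frac{d+3\xi L}{1-\xi}+\xi L\le(1+\varepsilon)d+\varepsilon L.$$
Since $d\le\Delta(X)$, this proves the stated inequalities and part (a).

For part (b), use binary variables $x_{ij}$ for $i\ne j$, subject to
$$x_{ij}=1\ \ ((i,j)\in E),\qquad x_{ij}+x_{ji}\le1,\qquad x_{ij}+x_{jl}\le1+x_{il}\ \ (i,j,l\text{ distinct}).$$
For each resource type, require a resource flow whose amount on $(i,j)$ is at most the availability times $x_{ij}$. The feasible vectors $x$ describe exactly the orders $<_X$ of sufficient selections.

Give each node $u$ of the digraph a continuous variable $y_u\in[0,1]$, equal to $1$ at the start node. For an arc $(u,v)$ that reads a piece of activity $j$ after a piece of activity $i\neq j$, require
$$y_v\ge y_u+x_{ij}-1.$$
Every other arc is either always or never available. In the first case, require $y_v\ge y_u$. Let $c_u$ be the right side of (10) with the score of $u$ in place of $D'$. Minimize $\rho$ subject to $\rho\ge c_uy_u$ for all $u$.

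For fixed $x$, all reachable nodes are forced to have $y_u=1$, and all others may have $y_u=0$. Since $\Delta_\varepsilon(X)\ge0$, the least feasible $\rho$ is $\Delta_\varepsilon(X)$. □

The MILP cannot be replaced by a polynomial-time algorithm for every $\varepsilon$ unless P = NP. With a single scenario, this would give an approximation scheme for the RCPSP. Already for unit jobs with precedence constraints on identical machines, a ratio below $4/3$ is NP-hard to achieve [18].

## 7 Limits of tractability

We use the following $\Sigma_2^p$-complete problem [22]. Given a 3-CNF formula $\psi(x,y)$ with $x=(x_1,\dots,x_r)$, is there an $x$ for which $\psi(x,\cdot)$ is unsatisfiable?

### 7.1 The exact bound

**Theorem 3.** *The following statements hold even with one resource type of unit availability and polynomially bounded integer duration limits.*

*(a) Deciding whether $\Delta(X)>0$ for a given sufficient selection $X$ is NP-complete.*

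*(b) Deciding whether some sufficient selection has $\Delta(X)$ at most a given number is $\Sigma_2^p$-complete.*

*(c) Unless FPT = W[1], no algorithm finds a number between $\Delta(X)$ and $(1+\varepsilon)\Delta(X)+\varepsilon L$ in time $f(\varepsilon)\,n^{O(1)}$ with $f$ computable.*

**Proof:** Membership in (a) and (b) follows from Lemma 1.

Given $\psi$, build a series of *stages* separated by zero-duration milestones: one stage per variable, then a middle stage, then one stage per clause. A variable stage has two parallel *literal activities*, and a clause stage has one parallel literal activity for each of its literals. All of these have duration range $[0,1]$. In the stage of $x_i$, each literal activity is followed by its own *resource activity* of duration $1$. The middle stage consists of two parallel resource activities of duration $1$. Only resource activities use the resource, and each needs one unit.

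Consider the earliest-start schedule of this network under maximum durations, ignoring the resource, and let $T$ be its length. Take every pair of complementary literal activities $a$ and $b$, with $a$ in a variable stage and $b$ in a clause stage. Add a *shortcut* activity after $a$ and before $b$. Its fixed duration is one more than the time from the end of $a$ to the start of $b$ in this schedule. A chain contains at most one shortcut, and if it does, it avoids the middle stage.

A selection is sufficient exactly when it orders each of the $r+1$ pairs of parallel resource activities. Extra arcs cannot decrease $\Delta$, so we may assume that $X$ has one arc per pair and no others. It encodes an assignment $x$, in which a literal is true if its resource activity goes first.

Let $Q$ be a maximal chain of $<_X$ that contains $j$ of these pairs. Deleting the second activity of each pair leaves a chain of $E$, so $\operatorname{val}(Q)\le j$. If $j=r+1$, then $Q$ has no shortcut and has maximum length $T+r+1$. It picks the true literal in each stage of an $x_i$, and an arbitrary literal in every other variable or clause stage. The critical-path length under $\mathbf p^Q$ is $T+1$ if both ends of some shortcut are in $Q$, and $T$ otherwise. Hence $\Delta(X)=r+1$ if $\psi(x,\cdot)$ is satisfiable, and $\Delta(X)\le r$ if it is not. This proves (b), and the case $r=0$ proves (a).

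For (c), take a graph whose vertices are partitioned into nonempty independent sets $V_1,\dots,V_k$. Deciding whether it has a $k$-clique is W[1]-hard in $k$ [9]. For each vertex $v$, create activities $v'$ and $v''$ with range $[0,1]$ and no resource requirement. Let $v'$ precede $w''$ whenever $v$ and $w$ are distinct and nonadjacent. Then $L\le2$. Let $X$ place the sets $V_1',\dots,V_k',V_1'',\dots,V_k''$ in series.

A maximal chain picks one activity from each set. These activities are unrelated in $E$ exactly when they are the two copies of a $k$-clique. Thus $\Delta(X)=2k-1$ if a $k$-clique exists, and $\Delta(X)=2k-2$ otherwise. Accuracy $\varepsilon=1/(2k+1)$ separates the two cases. □

By part (a), the term $\varepsilon L$ in Theorem 1 cannot be dropped unless P = NP.

### 7.2 The true minimax regret

**Theorem 4.** *There is a constant $\varepsilon_0>0$ for which the following problem is $\Sigma_2^p$-hard. Given a project with any number of resource types and a number $b$, distinguish $\rho^*\le b$ from $\rho^*>(1+\varepsilon_0)b+\varepsilon_0L$.*

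We first create a gap for a regret problem with linear costs, by combining an error-correcting code with a reduction in the spirit of [13]. We then embed that problem in a project.

**Proof:** For some constant $\delta\in(0,1)$, there are binary codes $\operatorname{enc}:\{0,1\}^r\to\{0,1\}^m$ that can be encoded, and decoded from $\delta m$ errors, in time polynomial in $r$ [15]. Call $w\in\{0,1\}^m$ *allowed* unless its complement is within Hamming distance $\delta m$ of $\operatorname{enc}(x)$ for an $x$ with $\psi(x,\cdot)$ unsatisfiable.

Being allowed is an NP property: decode, check the distance, and guess $y$ if necessary. By the Cook–Levin construction, we can therefore build a CNF formula $\varphi$ in $w$, a bit $u$ and auxiliary variables with the following property. A pair $(u,w)$ extends to a satisfying assignment exactly when $u=0$ or $w$ is allowed.

Give the literals $w_i$ and $\bar w_i$ the cost range $[0,1]$, give $u$ the range $[0,3m]$, and give $\bar u$ the fixed cost $m$. All other literals cost nothing. The upper limits sum to $W=6m$. A solution is a satisfying assignment of $\varphi$, and its cost is that of its true literals.

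A solution $(1,w)$ has worst-case regret $3m$ against $(0,\bar w)$. A solution $(0,w)$ has worst-case regret at most $m$ against $(0,w')$, and exactly $m+\operatorname{dist}(w,w')$ against $(1,w')$. If $\psi(x,\cdot)$ is satisfiable for every $x$, all words are allowed and the minimax regret is $2m$. If $\psi(x,\cdot)$ is unsatisfiable for some $x$, then $(0,\operatorname{enc}(x))$ has maximum regret at most $(2-\delta)m$.

We now build the project. It has *long* activities $B_1$, $B_2$ and $A_\ell$, one for each literal $\ell$ of $\varphi$, all of duration $2W$. Each literal also has an activity $a_\ell$ whose duration range is the cost range of $\ell$. An activity $G$ of duration $W$ precedes every $a_\ell$, and $B_1$ precedes $B_2$. Thus $L=4W$. We forbid the simultaneous execution of each of the sets
$$\{A_\ell,A_{\bar\ell}\},\qquad\{a_\ell,A_\ell\},\qquad\{a_\ell,B_2\},\qquad\{a_\ell,a_{\ell'}\}\ \ (\ell\ne\ell'),$$
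and of $\{B_1\}\cup\{A_{\bar\ell}:\ell\in c\}$ for each clause $c$. Each such set $F$ receives its own resource type, with availability $|F|-1$ and unit requirements on $F$.

A solution defines a sufficient selection with three consecutive phases:

1. In parallel, run $B_1$, the $A_\ell$ of the true literals, and a chain consisting of $G$ followed by the $a_\ell$ of the false literals.
2. Run the $a_\ell$ of the true literals in series.
3. In parallel, run $B_2$ and the $A_\ell$ of the false literals.

In every scenario, its makespan is $4W$ plus the cost of the solution.

Conversely, let $X$ be sufficient. We find a solution whose cost plus $4W$ is at most the makespan of $X$ in every scenario. If a chain of $<_X$ contains three long activities, or $G$ and two long activities, the makespan is always at least $5W$ and any solution will do.

Otherwise, declare $\ell$ true if $A_\ell<_XA_{\bar\ell}$. The activity $B_1$ and the $A_\ell$ of the true literals all have long successors, so they form an antichain. Hence every clause is satisfied. For true $\ell$ we have $A_\ell<_Xa_\ell$, since otherwise $G,A_\ell,A_{\bar\ell}$ would be a chain. The $a_\ell$ of the true literals form a chain together with $B_2$. The first element of this chain has a long predecessor, namely $B_1$ or some $A_\ell$. The makespan is thus at least $4W$ plus the cost.

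It follows that $s^*_{n+1}(\mathbf p)$ is $4W$ plus the least cost under $\mathbf p$, and that $\rho^*$ equals the minimax regret of the linear problem. Since $L=24m$, we can take $b=(2-\delta)m$ and $\varepsilon_0=\delta/26$. □

Suppose that a MILP with minimum between $\rho^*$ and $(1+\varepsilon_0)\rho^*+\varepsilon_0L$ could be constructed in polynomial time. Comparing this minimum with a threshold would place a $\Sigma_2^p$-hard problem in NP. Theorem 1(b) therefore has no counterpart for the true regret unless NP = coNP.

## 8 Summary and conclusions

We have determined the complexity of the critical-path regret bound proposed in [2]. Exact evaluation is strongly NP-hard, and exact minimization is $\Sigma_2^p$-complete in its decision form. At any fixed accuracy, in the sense of Theorem 1, the bound can be evaluated in polynomial time and minimized by a MILP of polynomial size. With arbitrarily many resource types, the true minimax regret remains $\Sigma_2^p$-hard at some fixed accuracy. Comparing with the critical path instead of the optimal schedule thus moves the approximate problem into NP.

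The polynomials that result from our proofs have very high degree, and we do not propose the construction for direct implementation. Theorem 3(c) indicates that the degree must grow with $1/\varepsilon$, but the right rate is open. It would also be useful to know whether the additive error can be measured against the largest total deviation $\sum_{i\in Q}(p_i^{\max}-p_i^{\min})$ of a chain $Q$ of the extended network, which may be much smaller than $L$.
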